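# Cooling Symile: A Sharp Temperature Law for Contrastive Learning with Many Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Symile extends CLIP to $M\ge3$ modalities. It scores a tuple by the multilinear inner product of its embeddings and maximizes a lower bound on total correlation. As in CLIP, embeddings are $\ell_2$-normalized and scores are divided by a temperature $\tau$. We ask how large the bound can be at a given temperature. For two modalities, the answer has order $1/\tau$. For Symile, we prove that the bound never exceeds
$$(M-1)\min_{i\ne j}\mathbf I(x_i;x_j)+7M^2\,\tau^{-2/M},$$
whatever the distribution, encoders, dimension and batch size. For finite-alphabet i.i.d. sources, we determine the best value up to constant factors, jointly in temperature and dimension. With unlimited dimension, a dependent source reaches order $1/\tau$ if all modalities share an exact common variable, and order $\tau^{-2/M}$ otherwise. On XOR, we identify all large-batch global optima along a sequence of temperatures: they keep only $\Theta(\tau^{-2/M})$ bits. Normalizing in $\ell_M$ restores the rate $1/\tau$.

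## 1 Introduction

Contrastive losses double as estimates of information. The loss of CLIP [18] gives a lower bound on the mutual information between two modalities [16, 17]. Saporta et al. [21] introduced Symile, which replaces the dot product with a multilinear inner product (MIP) and gives a lower bound on total correlation. Its purpose is to capture dependence that no pair of modalities reveals.

The guarantees in [21] concern an optimal scoring function, which may have any scale. The algorithm in [21] uses unit Euclidean vectors and a temperature. This paper studies what that choice costs: *how much total correlation can Symile certify at temperature $\tau$?*

For three modalities, the answer can be set beside the decomposition that motivates Symile:
$$\mathbf{TC}(x,y,z)=\underbrace{\tfrac23\big[\mathbf I(x;y)+\mathbf I(y;z)+\mathbf I(x;z)\big]}_{\text{pairwise}}+\underbrace{\tfrac13\big[\mathbf I(x;y\mid z)+\mathbf I(y;z\mid x)+\mathbf I(x;z\mid y)\big]}_{\text{higher-order}}.$$
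We show that Symile's bound exceeds the pairwise term by at most $O(\tau^{-2/3})$, however large the higher-order term is. Wider embeddings and larger batches do not lift this ceiling.

**Theoretical contributions.** We prove a dimension-free ceiling for every distribution and for each negative sampling scheme in [21] (Theorem 3.3). For i.i.d. sources we give matching upper and lower bounds (Theorem 3.4). They yield a dichotomy governed by Gács–Körner common information. We also bound retrieval margins, which involve no temperature, and solve the XOR problem exactly.

**Methodological contributions.** The upper bounds follow from one structural lemma, which encloses each tuple in a large product set on which the MIP is nearly constant. The analysis also gives a remedy. Among the $\ell_p$ normalizations that keep the MIP in $[-1,1]$, only $p=M$ attains the rate $1/\tau$ on all dependent i.i.d. sources.

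## 2 Background and motivation

We first recall the objective, and then give an example in which normalization limits it.

### 2.1 The normalized Symile objective

Let $x=(x_1,\dots,x_M)\sim P$, with marginals $P_i$, and let $Q=\prod_iP_i$. Unless stated otherwise, $M\ge3$. Logarithms are natural. Encoders $f_i$ are arbitrary measurable maps into $\mathbb R^D$, and the score is
$$g(x)=\frac{\mathrm{MIP}(x)}{\tau},\qquad \mathrm{MIP}(x)=\langle f_1(x_1),\dots,f_M(x_M)\rangle=\sum_{d=1}^D\prod_{i=1}^Mf_{i,d}(x_i).$$

We call the encoders *normalized* if $\|f_i(x_i)\|_2\le1$ everywhere. Two extra coordinates make all norms exactly one without changing the MIP: the first modality pads one, and the other modalities pad the other. For embeddings with norms at most $R_i$, replace $1/\tau$ by $\prod_iR_i/\tau$ throughout.

For an anchor modality $\gamma$, the loss is the cross-entropy of identifying the positive tuple among negatives that share its $x_\gamma$. There are three ways to form negatives in [21]:

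- **Independent:** draw $N-1$ fresh tuples from $\prod_{i\ne\gamma}P_i$.
- **Shuffled:** in a batch of $N$ samples, permute each non-anchor modality independently and use the other $N-1$ rows.
- **Exhaustive:** use all other in-batch combinations of the non-anchor modalities.

Let $N_*$ be the number of scores compared, so $N_*=N$ in the first two schemes and $N_*=N^{M-1}$ in the third. Define
$$J=\log N_*-\mathbb E[\text{loss}],$$
averaged over anchors. With independent negatives, $J\le\mathbf{TC}$ [21, Theorem 3.1]. As $N\to\infty$, this $J$ converges to
$$J_\infty(g)=\mathbb E_Pg-\frac1M\sum_\gamma\mathbb E\log\mathbb E_Q[e^g\mid x_\gamma]\ \ge\ \mathbb E_Pg-\log\mathbb E_Qe^g.\tag{1}$$
Upper bounds stated for $J$ hold for all three schemes and all $N$, and hence for $J_\infty$.

### 2.2 A simple problem with many XOR bits

Let $x_1,x_2$ be independent uniform $k$-bit strings, and let $x_3=x_1\oplus x_2$. The total correlation is $k\log2$. A natural encoder writes $s$ of the bits as $\pm1/\sqrt s$. Positive triples then have MIP $s^{-1/2}$, and
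$$J_\infty\le\min\{s\log2,\ s^{-1/2}/\tau\}\le\tau^{-2/3}.$$
Encoding more bits weakens the score.

**Could a wider encoder do better?** On some data it can. If the three strings are identical, one-hot encoders give MIP $1$ on positives and $0$ on almost all negatives, so $J_\infty\to1/\tau$ as $k\to\infty$. Here the modalities agree on which coordinate to use. We show next that such agreement is the only way to exceed order $\tau^{-2/M}$.

## 3 How much Symile can certify

### 3.1 Deriving a dimension-free upper bound

With three or more unit vectors, only a few coordinates can contribute much to the MIP. These coordinates may depend on the tuple, but each modality on its own nearly determines them. The next lemma makes this precise. A *box* is a product set $B_1\times\dots\times B_M$.

**Lemma 3.1 (Box Lemma).** *Fix $P$, normalized encoders, and $r>0$. There are a set of coordinates $S=S(x)\subseteq\{1,\dots,D\}$ and a box $B\ni x$, built from $x$ and independent randomness, such that:*

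1. *$|\mathrm{MIP}(x')-\mathrm{MIP}(x)|\le4r^{1-M/2}$ for all $x'\in B$;*
2. *$|S|\le2r$ and $\sum_iH(S\mid x_i)\le2Mr$;*
3. *$\mathbb E\log\frac1{P_i(B_i)}\le H(S)+c_i$, where $c_i\ge0$ and $\sum_ic_i\le5M^2r$.*

We prove this in Appendix A. A negative that lands in $B$ scores almost as well as the positive. Counting such negatives (Appendix B) gives the following bound.

**Lemma 3.2.** *With $S$ and $r$ as above,*
$$J\le(M-1)H(S)+5M^2r+4r^{1-M/2}/\tau.\tag{2}$$

Since any two modalities nearly determine $S$, its entropy cannot much exceed their mutual information.

**Theorem 3.3 (Dimension-Free Ceiling).** *For every distribution and all normalized encoders,*
$$J\le(M-1)\min_{i\ne j}\mathbf I(x_i;x_j)+7M^2\tau^{-2/M}.$$
*The coefficient $M-1$ cannot be lowered. The second term is optimal up to an absolute constant factor whenever $\tau^{-2/M}$ exceeds an absolute constant.*

The proof is in Appendix C. Note the minimum: a single independent pair of modalities caps the whole objective at $7M^2\tau^{-2/M}$.

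### 3.2 The temperature law

To measure how nearly the modalities share a variable, define the *gap*
$$\delta(P)=\inf_R\Big(1-\frac{\sum_iD_{\rm KL}(R_i\|P_i)}{M\,D_{\rm KL}(R\|P)}\Big)\in[0,1].$$
The infimum is over distributions $R$ with $0<D_{\rm KL}(R\|P)<\infty$, and $R_i$ are the marginals of $R$. This is a standard hypercontractivity parameter [1, 3].

A *common variable* is a nonconstant random variable that is almost surely a function of each $x_i$ separately [8]. For finitely supported $P$, one exists exactly when $\delta(P)=0$ (Lemma D.1).

Write $P^k$ for $k$ independent copies of $P$, where modality $i$ observes all $k$ of its symbols. Write $p_{\min}$ for the smallest nonzero probability of $P$.

**Theorem 3.4 (Temperature Law).** *Let $\tau\le1$ and $D\ge e\,\tau^{-2/M}$, and put*
$$L=\min\Big\{\frac1{\delta(P)},\ \frac1\tau,\ \log\big(D\tau^{2/M}\big)\Big\}.$$

*(a) For every $P$ and all normalized encoders,*
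$$J\le7M^2\,\tau^{-2/M}L^{1-2/M}.$$
*If $P$ is finitely supported, the same bound holds on every $P^k$.*

*(b) Let $P\ne Q$ be finitely supported. For all large $k$, some normalized encoders on $P^k$ achieve*
$$J_\infty\ge c\,\tau^{-2/M}L^{1-2/M},$$
*where $c>0$ depends only on $M$ and $P$. There is a constant $C_M$ such that $c$ depends only on $M$ when $L\ge C_M\log(1/p_{\min})$.*

The proof is in Appendix D. The quantity $L$ is the amount of information that one active coordinate can carry. Noise, temperature and dimension each limit it. Dimension helps only through a power of its logarithm, even on identical modalities.

Let $\mathrm{Cap}(\tau)$ be the supremum of $J$ on $P^k$ over $k$, $D$, $N$ and normalized encoders. Letting $D\to\infty$ in Theorem 3.4 leaves two possibilities.

**Corollary 3.5 (Dichotomy).** *For finitely supported $P\ne Q$, as $\tau\to0$,*
$$\mathrm{Cap}(\tau)=\begin{cases}\Theta(1/\tau)&\text{if the modalities have a common variable,}\\ \Theta(\tau^{-2/M})&\text{otherwise.}\end{cases}$$

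Without a common variable, certifying $I$ nats therefore takes an inverse temperature of order $I^{M/2}$.

### 3.3 Zero-shot retrieval with a margin

Lowering the temperature does not change the embeddings' margin, so the next statement applies however $\tau$ is chosen or learned.

**Corollary 3.6 (Margin Ceiling).** *Suppose modality $i$ is retrieved from $n$ candidates: the true one and $n-1$ independent draws from $P_i$. Suppose that, with probability at least $1/2$, normalized encoders give the true candidate a MIP exceeding all others by more than $\varepsilon$. Then, with $r=(4/\varepsilon)^{2/(M-2)}$,*
$$\log\frac n4\le15M^2r+3\min\Big\{\frac{2r}{\delta(P)},\ \min_{j\ne l}\mathbf I(x_j;x_l)+2Mr\Big\}.$$

The proof is in Appendix D.2. When the gap is positive, a fixed margin supports only boundedly many candidates in any dimension.

### 3.4 Normalizing in $\ell_M$

The MIP lies in $[-1,1]$ for all $\ell_p$-unit vectors, in every dimension, exactly when $p\le M$. For two modalities, $\ell_2$ is the endpoint of this range. For more modalities it is not.

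**Theorem 3.7 (Choice of Norm).** *Replace normalization by the constraint $\|f_i(x_i)\|_p\le1$.*

*(a) For $1\le p<M$, the inequality of Theorem 3.3, Theorem 3.4 and Corollary 3.5 hold with $p/M$ in place of $2/M$.*

*(b) For $p=M$, every finitely supported $P\neq Q$ has $\mathrm{Cap}(\tau)=\Theta(1/\tau)$.*

*(c) For $p=M$ and finite alphabets, every mean pairwise CLIP score at temperature $\tau$ is exactly a Symile score, in some dimension, at temperature $\tau/K_G$. Here $K_G<1.783$ is Grothendieck's constant.*

The proof is in Appendix E. The $\ell_M$ ball contains the $\ell_2$ ball, so this change loses no scoring function.

## 4 Related work

**Multilinear scores.** Saporta et al. [21] prove the total correlation bound and a sufficiency theorem for representations that realize the optimal score. Stuart and Wolf [22] prove universal approximation for a MIP with a learned weight vector $\omega$. Our results quantify the scale these statements require. They apply to [22] with $1/\tau=\|\omega\|_\infty$, since $\omega/\|\omega\|_\infty$ can be absorbed into one encoder. Rheude et al. [19] study the MIP's sensitivity to misaligned inputs, and stabilize training with a factor depending on $D$ and $M$. Such a factor changes $\tau$ but leaves Corollary 3.6 in force. The same form on Euclidean unit vectors appears in the Blei–Tonge inequality and in XOR games [5].

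**Limits of contrastive bounds.** Known ceilings on InfoNCE come from the number of samples [14, 17, 20]. Ours persists with infinitely many samples. Margins for two-modality retrieval are studied in [2].

**Sparsity from products.** Gunasekar et al. [10] show that an $\ell_2$ penalty on $M$ linear factors acts as an $\ell_{2/M}$ penalty on their product, including in the Fourier domain. This is the source of our exponent. In our setting the encoders are nonlinear and the active coordinates vary with the input, which is why common information enters. Morwani et al. [15] use a norm matched to the network's degree to characterize maximum-margin solutions of group tasks.

**Proof ideas.** Covering by boxes on which an energy is nearly constant follows the spirit of mean-field arguments [6]. Our random thresholds are a weighted version of the random supersets in Håstad and Wigderson's disjointness protocol [12]. The link between hypercontractivity and agreement without communication is developed in [4, 11].

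## 5 Examples

We now work out two sources, one purely higher-order and one highly redundant.

### 5.1 XOR

Let $x_1,\dots,x_M\in\mathbb F_2^k$ be uniform subject to $\sum_ix_i=0$. Write $\chi_\alpha(z)=(-1)^{\alpha\cdot z}$, and set
$$\psi(t)=t-\log\cosh t,\qquad\kappa_M=\max_{t>0}\ \psi(t)/t^{2/M}.$$
The maximum is attained at a unique point $t_M$.

**Theorem 5.1 (Global Optima on XOR).** *For all $k$, $D$, $\tau$ and normalized encoders, $J_\infty\le\kappa_M\tau^{-2/M}$.*

*Suppose $1/\tau=t_Ms^{M/2}$ for an integer $1\le s\le\min(k,D)$. Then this bound is attained. Up to a shared permutation of coordinates, and sign changes whose product over modalities is $1$ in each coordinate, the maximizers are exactly*
$$f_i(x_i)=s^{-1/2}\big(\chi_{\alpha_1}(x_i),\dots,\chi_{\alpha_s}(x_i),0,\dots,0\big)$$
*with $\alpha_1,\dots,\alpha_s$ linearly independent. With uniform tie-breaking, each retrieves one modality from the others with accuracy $2^{s-k}$.*

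*Under $\ell_M$ normalization with $D\ge2^k-1$, every maximizer has accuracy $1$ at every temperature.*

The proof is in Appendix F. When $s<k\le D$, the $\ell_2$ optimum leaves coordinates unused and discards bits, although an encoder with perfect accuracy is available.

The table evaluates the ceiling at $\tau=0.01$, the lowest temperature allowed in [18]. With $\ell_M$ normalization, encoding each bit as $\pm k^{-1/M}$ gives $J_\infty=k\psi(100/k)$, which tends to $100$ nats for every $M$.

| $M$ | $t_M$ | $\kappa_M$ | $\ell_2$ ceiling on $J_\infty$ (nats) |
|---|---|---|---|
| 3 | 0.57 | 0.605 | 13.0 |
| 4 | 0.85 | 0.570 | 5.7 |
| 6 | 1.19 | 0.571 | 2.6 |
| 10 | 1.57 | 0.595 | 1.5 |

### 5.2 Noisy copies

Let each modality observe the same uniform $k$-bit string, with every bit flipped independently with probability $\eta<1/2$. At $\eta=0$ there is a common variable, and $\mathrm{Cap}(\tau)=\Theta(1/\tau)$. For every $\eta>0$ the distribution has full support, so there is none, and $\mathrm{Cap}(\tau)=\Theta(\tau^{-2/M})$.

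Now encode the bits as $\pm k^{-1/2}$ and score by the mean pairwise dot product. As $k\to\infty$, this concentrates at $(1-2\eta)^2$ under $P$ and at $0$ under $Q$. Hence $J_\infty\to(1-2\eta)^2/\tau$. To match this pairwise CLIP score, $\ell_2$-normalized Symile needs a temperature of order $\tau^{M/2}$.

## 6 Conclusion

Euclidean normalization makes the MIP favor information that every modality holds exactly. Without such information, Symile's bound on i.i.d. sources grows as $\tau^{-2/M}$. Normalizing in $\ell_M$ restores linear growth.

These results concern population objectives. In [21] the temperature is learned, so our bounds say how far it must fall, not that training fails. The constant $7M^2$ is too large to be informative at ordinary batch sizes, and the exact XOR results concern the large-batch limit.

**Future work.** (1) We have not tested $\ell_M$ normalization empirically. (2) The best constant for pairwise independent sources remains open. (3) It would be useful to know how quickly gradient descent activates new coordinates as a learned temperature falls.

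---

**Conventions for the appendices.** Write $\beta=1/\tau$. In Appendices A–D we assume $\|f_i\|_p\le1$ for some $1\le p<M$, and put $\theta=p/M$. The main text is the case $p=2$. For general $p$, the term $r^{1-M/2}$ in Lemmas 3.1 and 3.2 becomes $r^{1-1/\theta}$.

## A Proof of the Box Lemma

Put
$$u_{i,d}=r^{1/p}f_{i,d}(x_i),\qquad a_{i,d}=|u_{i,d}|^p,\qquad A_d=\sum_ia_{i,d}.$$
Then $\sum_dA_d\le Mr$ and $\mathrm{MIP}(x)=r^{-1/\theta}\sum_d\prod_iu_{i,d}$. We omit the index $d$ when it is fixed.

### A.1 The active coordinates

Let $b_{i,d}=\lceil\log_2a_{i,d}\rceil$, which is $-\infty$ when $a_{i,d}=0$. Define
$$S=\Big\{d:\sum_ib_{i,d}>0\Big\}.$$
For $d\in S$ we have $\prod_i2a_{i,d}>1$, so $A_d>M/2$ by AM–GM. Hence $|S|\le2r$.

Given $x_i$, consider the random set that includes each $d$ independently with probability $2a_{i,d}/(1+2a_{i,d})$. Entropy is at most cross-entropy, so
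$$\sum_iH(S\mid x_i)\le\mathbb E\Big[\sum_{i,d}\log(1+2a_{i,d})-\sum_{d\in S}\log\prod_i2a_{i,d}\Big]\le2Mr.$$
This proves item 2.

To build the box, we give each pair $(i,d)$ a *label*, which specifies an interval containing $u_{i,d}$. Its *cost* $c_{i,d}\ge0$ is the KL divergence of its law given $x$ from a fixed reference measure of total mass at most one. We will arrange that
$$\sum_ic_{i,d}\le5MA_d\quad\text{for every }d.\tag{3}$$

### A.2 Labels for active coordinates

Fix $d\in S$ and let $n=\lceil A_d\rceil$. Since $A_d>M/2\ge3/2$, we have $2\le n\le\frac32A_d$. Also $|u_i|\le n$, and
$$\frac1M\sum_i|u_i|\le(n/M)^{1/p}\le2n/M.$$

The label of $(i,d)$ consists of $n$ and the interval $[jh,(j+1)h)$ containing $u_i$, where $j\in\mathbb Z$ and $h=4^{-n}$. If every $u_i'$ lies in its labeled interval, then
$$\Big|\prod_iu_i'-\prod_iu_i\Big|\le h\prod_i(1+|u_i|)\le h(1+2n/M)^M\le1.\tag{4}$$
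The last step uses $1+y\le2^y$ for $y\ge1$.

For each $n\ge2$ there are at most $2n4^n+1\le2\cdot8^n$ possible intervals. Give each of them reference mass $16^{-n}$, so that the total mass is at most one. Then $c_{i,d}=n\log16\le5A_d$, which gives (3).

### A.3 Labels for inactive coordinates

Fix $d\notin S$. We need to bound $|\prod_iu_i|$ without paying for the identity of the coordinate, which could cost $\log D$. Random thresholds achieve this.

Let $\Pr(\xi=j)=2^{-j-1}$ for $j\ge0$. Independently, let $\sigma$ be a uniformly random arrangement of $\lfloor M/2\rfloor$ entries $+1$, as many entries $-1$, and one entry $0$ if $M$ is odd. Put $w=\xi\sigma$, so that $\sum_iw_i=0$. Our reference measure is the common law $\pi$ of the $w_i$. It satisfies
$$\pi(j)\ge2^{-|j|}/6\quad(j\in\mathbb Z).$$
Since $w_i\ge-\xi$, we have $\Pr(2^{w_i}<a_i)\le a_i$. The probability $\rho$ that $2^{w_i}<a_i$ for some $i$ is therefore at most $\min(1,A_d)$.

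When this event occurs, replace $w$ by an integer vector $v=v(x)$ such that
$$\sum_iv_i=0,\qquad v_i=b_i\ \text{ if }b_i>0,\qquad b_i\le v_i\le0\ \text{ otherwise}.$$
Such a vector exists because $\sum_ib_i\le0$. Since $\lceil\log_2a\rceil\le a$ for $a>1$, it satisfies $\|v\|_1\le2A_d$.

The label of $(i,d)$ is the final value of $w_i$. It specifies the interval $\{u:|u|^p\le2^{w_i}\}$, which contains $u_i$. If every $u_i'$ lies in its labeled interval, then
$$\Big|\prod_iu_i'\Big|\le1.\tag{5}$$

The law of the label is at most $\pi$ away from $v_i$, and at most $\pi(v_i)+\rho$ at $v_i$. Hence
$$c_{i,d}\le(\pi(v_i)+\rho)\log\Big(1+\frac\rho{\pi(v_i)}\Big)\le\rho+\rho\log\big(7\cdot2^{|v_i|}\big)\le3A_d+|v_i|.$$
Summing over $i$ gives at most $(3M+2)A_d$, so (3) holds.

### A.4 The box

Use independent randomness for different $d$. Let $U_i$ consist of $S$ and all the labels of modality $i$. Let $B_i$ be the set of $x_i'$ whose rescaled coordinates all lie in the intervals specified by $U_i$. Then $x\in B$.

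*Item 1.* Let $x'\in B$, and use primes for its rescaled coordinates. By (5) and AM–GM,
$$\sum_{d\notin S}\Big|\prod_iu_{i,d}'\Big|\le\sum_{d\notin S}\Big|\prod_iu_{i,d}'\Big|^{\theta}\le\frac1M\sum_dA_d'\le r.$$
The same holds for $x$. By (4), the sums over $S$ differ by at most $|S|\le2r$. The total difference is at most $4r$, and multiplying by $r^{-1/\theta}$ gives item 1.

*Item 3.* Given $U_i$, the law of $x_i$ is supported on $B_i$. Its divergence from $P_i$ is thus at least $\log(1/P_i(B_i))$, so
$$\mathbb E\log\frac1{P_i(B_i)}\le\mathbf I(U_i;x_i)\le\mathbf I(U_i;x).$$
The last quantity is at most $\mathbb E\,D_{\rm KL}(\mathrm{law}(U_i\mid x)\,\|\,\nu)$ for any measure $\nu$ of mass at most one. Let $\nu$ draw $S$ from its true law, and then draw the labels independently from their reference measures. This gives the bound $H(S)+c_i$, with $c_i=\mathbb E\sum_dc_{i,d}$. By (3), $\sum_ic_i\le5M^2r$. ∎

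## B Counting negatives in the box

We prove Lemma 3.2. Fix the anchor $\gamma$. By symmetry, take the positive to be the first sample in the batch. Condition on it and on its box, and write $q_i=P_i(B_i)$.

Let $Z\ge1$ count the compared tuples that lie in $B$, including the positive. By item 1 of Lemma 3.1, the loss is at least $\log Z-4\beta r^{1-1/\theta}$. By item 3 and Jensen's inequality, it now suffices to show that
$$\mathbb E[N_*/Z]\le\prod_{i\ne\gamma}q_i^{-1}.\tag{6}$$
We use the identity
$$\mathbb E\frac N{1+\mathrm{Bin}(N-1,q)}=\frac{1-(1-q)^N}q\le\frac1q.\tag{7}$$

**Independent negatives.** Here $Z=1+\mathrm{Bin}(N-1,\prod_{i\ne\gamma}q_i)$, so (7) gives (6).

**Exhaustive negatives.** Let $k_i$ count the batch samples whose $i$th modality lies in $B_i$. Then $k_i=1+\mathrm{Bin}(N-1,q_i)$ and $Z=\prod_{i\ne\gamma}k_i$. The $k_i$ may be dependent, so in place of (6) we prove its logarithmic form, which is all that is needed:
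$$\mathbb E\log\frac{N_*}Z\le\sum_{i\ne\gamma}\mathbb E\log\frac N{k_i}\le\sum_{i\ne\gamma}\log\frac1{q_i}.\tag{8}$$
The first step is an equality in this scheme. The second is Jensen's inequality with (7).

**Shuffled negatives.** We again prove (8). Condition also on the batch. After shuffling, the rows whose $i$th modality lies in $B_i$ form a uniformly random $k_i$-subset of $\{1,\dots,N\}$, independently over $i$.

If $Y$ is the size of the intersection of a fixed $n$-set with a uniform $k$-subset, Vandermonde's identity gives
$$\mathbb E\frac1{1+Y}=\frac{\sum_{y\ge0}\binom{n+1}{y+1}\binom{N-n}{k-y}}{(n+1)\binom Nk}\le\frac{N+1}{(n+1)(k+1)}\le\frac1{n+1}\cdot\frac Nk.$$
Start from $\{2,\dots,N\}$ and apply this once for each $i\ne\gamma$. We obtain $\mathbb E[N/Z\mid\text{batch}]\le\prod_{i\ne\gamma}N/k_i$, and Jensen's inequality gives (8). ∎

## C The dimension-free ceiling

### C.1 Upper bound

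For $i\ne j$,
$$H(S)=\mathbf I(S;x_i)+H(S\mid x_i)\le\mathbf I(x_j;x_i)+H(S\mid x_j)+H(S\mid x_i)\le\mathbf I(x_i;x_j)+2Mr.\tag{9}$$
Take $r=\beta^\theta$, so that $\beta r^{1-1/\theta}=r$. Then (2) gives
$$J\le(M-1)\mathbf I(x_i;x_j)+\big(2M(M-1)+5M^2+4\big)r.$$
The coefficient of $r$ is at most $7M^2$.

### C.2 Sharpness

In all constructions we specify $u_i=\beta^{1/M}f_i$. Then $g=\langle u_1,\dots,u_M\rangle$, and normalization reads $\|u_i\|_p^p\le\beta^\theta$. We bound $J_\infty$ by the right side of (1). Both that expression and $\|u_i\|_p^p$ are additive when we concatenate encoders of independent sources. In this subsection $p=2$.

**First term.** Let all modalities equal one uniform symbol from $n$ values. Use one-hot encoders $f_i$ and $\beta=(M-1)\log n$. Then
$$J_\infty\ge\beta-\log(1+n^{1-M}e^\beta)=(M-1)\log n-\log2.$$
Each pairwise information is $\log n$, while $\beta^{2/M}=o(\log n)$. So the coefficient $M-1$ cannot be lowered.

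**Second term.** Let $x_1$ be constant, so that the minimum pairwise information is zero. Let $x_2=\dots=x_M$ be uniform on $2^{-M}\{1,\dots,2^M\}$. For any tuple, put
$$y=\sum_{i\ge2}x_i,\qquad z=(M-1)\sum_{i\ge2}x_i^2.$$
Then $z-y^2=\sum_{2\le i<j}(x_i-x_j)^2$. This is zero if $x_2=\dots=x_M$, and at least $4^{-M}$ otherwise.

Let $K=M^24^M$ and $h=(4KM^4)^{-1/2}$. We use a finite difference of the kind familiar from border rank [7]:
$$g=Kh^{-2}\big(e^{hy}+e^{-hy}-1-e^{h^2z}\big).$$
By Taylor expansion, $|g+K(z-y^2)|\le Kh^2M^4=1/4$. Therefore
$$\mathbb E_Pg-\log\mathbb E_Qe^g\ge-\tfrac12-\log\big(2^{-M(M-2)}+e^{-M^2}\big)\ge(M^2-2M-1)\log2-\tfrac12\ge\frac{M^2}{11}.$$

Each of the four terms in the bracket is a product over modalities of factors bounded by $e$. The prefactor is $Kh^{-2}=4M^816^M$, whose $M$th root is bounded by an absolute constant. Thus $g$ is a four-coordinate MIP with $\|u_i\|_2^2\le C$, for an absolute constant $C$. Taking $\lfloor\beta^{2/M}/C\rfloor$ independent copies completes the proof of Theorem 3.3. ∎

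## D Proof of the temperature law

### D.1 Properties of the gap

The following facts are standard [1, 3]. We include proofs for completeness.

**Lemma D.1.** *Let $P\ne Q$ be finitely supported. Then $\delta(P^k)\ge\delta(P)$. Moreover, $\delta(P)=0$ exactly when there is a common variable.*

*Proof.* Let $R\ll P^k$, and use superscripts for the $k$ copies. Apply the definition of $\delta(P)$ to each conditional law $R(x^j\mid x^{<j})$. The chain rule gives
$$M(1-\delta(P))\,D_{\rm KL}(R\|P^k)\ge\sum_{i,j}\mathbb E_RD_{\rm KL}\big(R(x_i^j\mid x^{<j})\,\|\,P_i\big).$$
By convexity, conditioning only on $x_i^{<j}$ does not increase the right side. The resulting sum is $\sum_iD_{\rm KL}(R_i\|P_i^k)$. This proves the first claim.

If there is a common variable, let $R$ be $P$ conditioned on one of its values. Then $D_{\rm KL}(R_i\|P_i)=D_{\rm KL}(R\|P)>0$ for all $i$, so $\delta(P)=0$.

Otherwise, the quadratic form $h\mapsto\sum_i\mathbb E_P\mathrm{Var}(h\mid x_i)$ vanishes only on constants. As the support is finite, it is at least $c\,\mathrm{Var}_P(h)$ for some $c>0$. Let $\rho=dR/dP$ and $\rho_i=\mathbb E_P[\rho\mid x_i]$. KL divergence dominates squared Hellinger distance, so
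$$D_{\rm KL}(R\|P)-D_{\rm KL}(R_i\|P_i)=D_{\rm KL}(R\|\rho_iP)\ge\mathbb E_P(\sqrt\rho-\sqrt{\rho_i})^2\ge\mathbb E_P\mathrm{Var}(\sqrt\rho\mid x_i).$$
Since $\rho\le1/p_{\min}$, we also have
$$D_{\rm KL}(R\|P)\le\mathrm{Var}_P(\rho)\le(4/p_{\min})\mathrm{Var}_P(\sqrt\rho).$$
Hence $\delta(P)\ge c\,p_{\min}/(4M)>0$. ∎

### D.2 Upper bounds

Write $\delta=\delta(P)$. Apply its definition to the conditional laws of $x$ given $S$, and average. This gives $\sum_i\mathbf I(S;x_i)\le M(1-\delta)H(S)$. With item 2 of Lemma 3.1,
$$\delta\,H(S)\le\frac1M\sum_iH(S\mid x_i)\le2r.\tag{10}$$

*Proof of Theorem 3.4(a).* The hypotheses give $L\ge1$. If $L=\beta$, use $J\le2\beta$, which holds because $|g|\le\beta$.

Otherwise take $r=(\beta/L)^\theta$, so that
$$\beta r^{1-1/\theta}=rL=\beta^\theta L^{1-\theta}.$$
We claim that $H(S)\le5rL$. If $L=1/\delta$, this follows from (10). If $L=\log(D/\beta^\theta)$, then $1\le D/r=e^LL^\theta\le e^{2L}$. Compare $S$ with a random set that includes each coordinate independently with odds $r/D$:
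$$H(S)\le D\log(1+r/D)+2r\log(D/r)\le5rL.$$
Now (2) gives $J\le(5(M-1)+5M^2+4)\,rL\le7M^2rL$. The statement for $P^k$ follows from Lemma D.1. ∎

*Proof of Corollary 3.6.* For the stated $r$, item 1 of Lemma 3.1 holds with error $\varepsilon$. Success therefore requires that no distractor lie in $B_i$. Given $q=P_i(B_i)$, this has probability $(1-q)^{n-1}\le1/(nq)$.

A success probability of at least $1/2$ thus forces $\Pr(q<4/n)\ge1/3$. By item 3,
$$\tfrac13\log(n/4)\le\mathbb E\log(1/q)\le H(S)+5M^2r.$$
Now apply (9) and (10). ∎

### D.3 A lower bound for every dependent source

**Lemma D.2.** *Let $P\ne Q$ be finitely supported, and let $\beta\ge1$ and $k,D\ge\lfloor\beta^\theta\rfloor$. Some encoders on $P^k$ with $\|f_i\|_p\le1$ have $J_\infty\ge c(P)\beta^\theta$, where $c(P)>0$. This also holds for $p=M\ge2$.*

*Proof.* Choose a tuple $y$ with $P(y)>Q(y)$. For a small fixed $t\in(0,1]$,
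$$tP(y)-\log\big(1+Q(y)(e^t-1)\big)>0.$$
This is the right side of (1) for the one-coordinate encoders $u_i=t^{1/M}\mathbf 1[x_i=y_i]$. Concatenate $\lfloor\beta^\theta\rfloor$ copies. ∎

### D.4 Rare events that all modalities recognize

Let $\Lambda=\log(1/p_{\min})\ge\log2$.

**Lemma D.3.** *There are constants $C_0,C_1\ge1$, depending only on $M$, with the following property. If $C_1\Lambda\le\ell\le1/\delta(P)$, then for some $n$ there is a box $F=\prod_iF_i$ whose probability $\mu=P^n(F)$ satisfies*
$$e^{-3\ell}\le\mu\le e^{-\ell/3},\qquad\sum_iP_i^n(F_i)\le C_0\mu.$$

*Proof.* For a distribution $R$, write $K=D_{\rm KL}(R\|P)$ and $K_i=D_{\rm KL}(R_i\|P_i)$. Since $\delta<2/\ell$, we can choose $R$ with $K>0$ and $\sum_i(K-K_i)\le2MK/\ell$. Since $K\le\Lambda\le\ell$, we can choose $n$ with $\ell\le nK\le2\ell$. Consider
$$W=\log\frac{dR^n}{dP^n},\qquad W_i=\log\frac{dR_i^n}{dP_i^n}$$
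as random variables under $R^n$.

*Each $W_i$ is close to $W$.* We have $\sum_i\mathbb E(W-W_i)\le4M$. Also $\mathbb E(W_i-W)^+\le\mathbb Ee^{W_i-W}\le1$. Hence $\sum_i\mathbb E|W-W_i|\le6M$. By Markov's inequality, $\max_i|W-W_i|\le b:=24M$ with probability at least $3/4$.

*$W$ has order $\ell$.* For every real $w$,
$$w^2\le(2+w^+)(w-1+e^{-w}).$$
For $w\le0$ this is Taylor's inequality. For $w\ge0$ it reads $w-2+(2+w)e^{-w}\ge0$, and this function is increasing and vanishes at zero.

Apply it with $w=\log(dR/dP)\le\Lambda$ and average under $R$. This gives $\mathbb E_Rw^2\le(2+\Lambda)K\le4\Lambda K$, so $\mathrm{Var}\,W\le8\Lambda\ell$. If $C_1\ge128$, Chebyshev's inequality gives $W\in[\ell/2,5\ell/2]$ with probability at least $3/4$.

*Choosing a level.* Let $G$ be the intersection of these two events, so that $R^n(G)\ge1/2$. On $G$, the integer $j=\lfloor W\rfloor$ takes at most $3\ell$ values. For each of them put
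$$F_i^j=\{x_i:|W_i-j|\le b+1\},\qquad y_j=R^n(G,\ \lfloor W\rfloor=j),\qquad z_j=\sum_iR_i^n(F_i^j).$$
Then $\sum_jy_j\ge1/2$ and $\sum_jz_j\le b':=M(2b+3)$. So some $j$ satisfies
$$y_j\ge\frac{z_j}{4b'}+\frac1{12\ell}.$$

Take $F_i=F_i^j$. Changing measure gives
$$\mu\ge e^{-j-1}y_j,\qquad P_i^n(F_i)\le e^{-j+b+1}R_i^n(F_i).$$
Thus $\sum_iP_i^n(F_i)\le C_0\mu$ with $C_0=4b'e^{b+2}$. The same inequalities give
$$\frac{e^{-5\ell/2-1}}{12\ell}\le\mu\le e^{-\ell/2+b+2},$$
which implies the stated range once $C_1$ is large enough. ∎

### D.5 Proof of Theorem 3.4(b)

Let $C_M\ge3C_1$ be sufficiently large in terms of $M$. If $L<C_M\Lambda$, then $L$ is bounded in terms of $M$ and $P$, and Lemma D.2 suffices.

Otherwise apply Lemma D.3 with $\ell=L/3$, and set
$$t=\ell/3,\qquad s=\lfloor(\beta/t)^\theta\rfloor,\qquad m=\Big\lfloor\frac s{2C_0\mu}\Big\rfloor.$$
For large $C_M$ we have $4\le t\le\beta$, $2C_0\mu\le1$ and $C_0^M\mu^{M-2}\le1$. It follows that
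$$s\ge1,\qquad m\mu\ge\frac s{4C_0},\qquad m\le\beta^\theta e^{L}\le D.$$

Take $k\ge mn$ and use $m$ disjoint blocks of $n$ symbols. Modality $i$ *fires* on a block if its observation there lies in $F_i$. Put $u_{i,d}=t^{1/M}$ if it fires on block $d$, and $u_{i,d}=0$ otherwise. If it fires on more than $s$ blocks, put $u_i=0$ instead. Then $\|u_i\|_p^p\le st^\theta\le\beta^\theta$.

Under $P^k$, all modalities fire on a given block with probability $\mu$. Independently of this, some modality fires on $s$ or more other blocks with probability at most $mC_0\mu/s\le1/2$, by Markov's inequality. So the mean positive score is at least $m\mu t/2$.

Everywhere, $g$ is at most $t$ times the number of blocks on which all modalities fire. Since $e^t\mu\le1$,
$$\log\mathbb E_{Q^k}e^g\le m\,e^t(C_0\mu)^M\le m\mu.$$
By (1),
$$J_\infty\ge m\mu\Big(\frac t2-1\Big)\ge\frac{st}{16C_0}\ge\frac{\beta^\theta L^{1-\theta}}{288\,C_0}.\qquad∎$$

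## E Changing the norm

We prove Theorem 3.7. Part (a) was proved in Appendices A–D. Part (b) follows from Lemma D.2 with $\theta=1$, together with $J\le2\beta$.

For part (c), we use Grothendieck's inequality in its dual form, with the constant from [13]. For finitely many real unit vectors $v_a,w_b$, the matrix $(v_a^\top w_b/K_G)_{a,b}$ is a convex combination of rank-one sign matrices.

Apply this to each pair of modalities, assign the sign $1$ to the remaining modalities, and average over pairs. The mean pairwise dot product, divided by $K_G$, becomes
$$\sum_d\omega_d\prod_i\sigma_{i,d}(x_i),$$
where $\omega$ is a probability vector and $\sigma_{i,d}(x_i)=\pm1$. This is the MIP of the encoders $f_{i,d}=\omega_d^{1/M}\sigma_{i,d}$, which have unit $\ell_M$ norm. ∎

## F Global optima on XOR

We prove Theorem 5.1.

**Uniqueness of $t_M$.** The derivative of $\psi(t)/t^{2/M}$ has the sign of $\phi(t)=t\psi'(t)-\frac2M\psi(t)$. We have $\phi(0)=0$ and $\phi(\infty)<0$. Moreover,
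$$\phi'(t)=\psi'(t)\Big(1-\frac2M-\frac{2t}{1+e^{-2t}}\Big)$$
is first positive and then negative. So $\phi$ has exactly one positive zero.

**Symmetrization.** Translation by a tuple with sum zero preserves $P$ and $Q$, and hence preserves $J_\infty$. Let $\bar g$ be the average of $g$ over these translations. Since $J_\infty$ is concave, $J_\infty(g)\le J_\infty(\bar g)$.

Log-mean-exp is strictly convex except along constants. Equality therefore forces each translate of $g$ to differ from $g$ by a function of $x_\gamma$ alone, for every $\gamma$. Such a difference is constant, and it has mean zero under $Q$. So equality holds only if $g=\bar g$.

Expand $f_i=\sum_\alpha\hat f_i(\alpha)\chi_\alpha$, with $\hat f_i(\alpha)\in\mathbb R^D$. Averaging keeps only the terms in which all $M$ characters agree:
$$\bar g(x)=\sum_\alpha\lambda_\alpha\chi_\alpha(x_1+\dots+x_M),\qquad\lambda_\alpha=\beta\,\langle\hat f_1(\alpha),\dots,\hat f_M(\alpha)\rangle.$$

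**The upper bound.** With $z$ uniform on $\mathbb F_2^k$,
$$J_\infty(\bar g)=-\log\mathbb E_z\exp\Big(-\sum_\alpha\lambda_\alpha(1-\chi_\alpha(z))\Big).$$
Replacing each $\lambda_\alpha$ by $\lambda_\alpha^+$ does not decrease this value. As in Griffiths' inequality [9], expanding the product gives
$$\mathbb E_z\prod_\alpha\big(\cosh\lambda_\alpha^++\chi_\alpha(z)\sinh\lambda_\alpha^+\big)\ge\prod_\alpha\cosh\lambda_\alpha^+.$$
Equality holds exactly when $\{\alpha:\lambda_\alpha>0\}$ is linearly independent. Using the definition of $\kappa_M$, then Hölder, AM–GM and Parseval,
$$\begin{aligned}J_\infty(g)&\le\sum_\alpha\psi(\lambda_\alpha^+)\le\kappa_M\sum_\alpha(\lambda_\alpha^+)^{2/M}\le\kappa_M\beta^{2/M}\sum_\alpha\prod_i\|\hat f_i(\alpha)\|_2^{2/M}\\&\le\kappa_M\beta^{2/M}\,\frac1M\sum_{i,\alpha}\|\hat f_i(\alpha)\|_2^2\le\kappa_M\beta^{2/M}.\end{aligned}\tag{11}$$

**Equality.** Let $\beta=t_Ms^{M/2}$. The encoders in the theorem give $J_\infty=s\psi(t_M)=\kappa_M\beta^{2/M}$. So every maximizer has equality throughout (11). This has three consequences.

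- The positive $\lambda_\alpha$ all equal $t_M$. There are $s$ of them, and their indices are linearly independent.
- For these $\alpha$, $\|\hat f_i(\alpha)\|_2=s^{-1/2}$ for all $i$. For all other $\alpha$, every $\hat f_i(\alpha)$ is zero.
- For these $\alpha$, equality holds in
$$\langle\hat f_1(\alpha),\dots,\hat f_M(\alpha)\rangle\le\prod_i\|\hat f_i(\alpha)\|_M\le\prod_i\|\hat f_i(\alpha)\|_2.$$

Since $M>2$, the last point forces each $\hat f_i(\alpha)$ to have a single nonzero coordinate. This coordinate is the same for all $i$, and the signs multiply to $1$.

If distinct $\alpha,\alpha'$ used the same coordinate, then $g$ would have a nonzero Fourier coefficient at $(\alpha',\alpha,\dots,\alpha)$, contradicting $g=\bar g$. So the encoders have the stated form. The top-scoring candidates form a coset of size $2^{k-s}$ containing the true one, which gives the accuracy.

**The $\ell_M$ case.** By Parseval and Hölder,
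$$\sum_\alpha|\lambda_\alpha|\le\beta\sum_d\prod_i\|f_{i,d}\|_{L^2}\le\beta\sum_d\prod_i\|f_{i,d}\|_{L^M}\le\beta.$$
Average $\bar g$ further over $GL_k(\mathbb F_2)$, acting on all modalities at once. This action also preserves $P$ and $Q$. Up to an additive constant, the result is
$$2^k\lambda\,\mathbf 1[x_1+\dots+x_M=0],\qquad(2^k-1)|\lambda|\le\beta.$$
Its objective is strictly increasing in $\lambda$. The largest value of $\lambda$ is attained by $f_i=(2^k-1)^{-1/M}(\chi_\alpha)_{\alpha\ne0}$. By the equality case of symmetrization, every maximizer has this score up to a constant, and so has accuracy $1$. ∎
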